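\documentclass{amsproc}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fp}{\mathfrak p}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Zeros of expected characteristic polynomials]{Zeros of expected characteristic polynomials for Brownian motions on compact simple Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the expected characteristic polynomial of the Brownian motion on a compact simple Lie group $G$ in a nontrivial irreducible representation $V$. We determine all pairs $(G,V)$ such that, for each starting point, the zeros stay on the unit circle for small times. There are five series and eight further pairs, among them $(E_6,\C^{27})$ and $(E_7,\C^{56})$. The same list describes when the zeros are positive for small times on the non-compact dual, and when they are real for all times on the Lie algebra. With one exception, the zeros in the compact and non-compact case are for all times the particles of a frozen Heckman-Opdam process of type $A$ or $BC$. The exception is the spin representation of $Spin(7)$, for which we settle all times only on the Lie algebra.
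\end{abstract}

\maketitle

\section{Introduction}

An average of polynomials with real zeros usually has non-real zeros. The characteristic polynomials of the classical random matrix ensembles behave better, as their averages are orthogonal polynomials. Dynamic versions of this fact were obtained in \cite{KVW, V1} for Bessel and Jacobi processes, and by R\"osler and Voit \cite{RV} for Heckman-Opdam processes of types $A$ and $BC$. In these papers, martingales built from elementary symmetric polynomials show that the zeros of the expected characteristic polynomial move like the deterministic particles of the freezing limit; see also \cite{V2}. In particular, for the Brownian motion on $SU(n)$ the zeros remain on the unit circle $\mathbb T$. For the start in the identity one obtains unitary Hermite polynomials, and the location of the zeros is then a case of the Lee-Yang theorem; see Kabluchko \cite{Ka}.

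In this paper we ask how far these determinantal formulas extend to other groups and representations. Let $(B_t)_{t\ge0}$ be the Brownian motion on a compact simple Lie group $G$. Its radial part is the compact Heckman-Opdam process with multiplicity $k=1$, and we only consider this multiplicity. For a nontrivial irreducible representation $V$ we study
\begin{equation}\label{intro}
\E\bigl({\det}_V(y-B_t)\bigr)\qquad(y\in\C).
\end{equation}
A description of \eqref{intro} by deterministic particles on $\mathbb T$ requires at least that, for each starting point, the zeros lie on $\mathbb T$ for small $t$. We prove that this holds precisely for five series of representations and eight further ones, which are listed before Theorem \ref{main}. For all of them but one, the zeros are for all times the frozen particles of \cite{RV}. For instance, $E_6$ leads to type $A_{26}$, and $E_7$ to type $BC_{28}$. The remaining case is the spin representation of $Spin(7)$. Here the zeros lie on $\mathbb T$ for small times although the martingale construction fails; we do not know whether they stay there for all times. For every other irreducible representation, some zeros leave $\mathbb T$ immediately for a suitable starting point. This includes all nontrivial irreducible representations of $G_2$, $F_4$ and $E_8$. We obtain the same list for small times on $G_\C/G$, and for all times on the Lie algebra.

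Our approach is the following. For $t\to0$, a multiple zero of \eqref{intro} splits according to the expected characteristic polynomial of a Gaussian matrix, which belongs to a slice of the weight diagram of $V$. The backward heat flow preserves real zeros. This allows us to pass from $G$ to Levi subgroups, and reduces the classification to rank one and a few explicit polynomials. For $Spin(7)$ on the Lie algebra we have to treat a family of quartics with three parameters, which we do by separating the zeros of a resolvent cubic.

The main new results are the completeness of the list and the case of $Spin(7)$. The explicit formulas in the other cases combine \cite{RV} with known ideas. The Casimir operator on an exterior algebra is governed by the exterior square, as in Kostant \cite{Ko}, and the representations whose exterior square is irreducible up to a trivial summand are known; see \cite{KW}. For $E_6$, the infinitesimal form of our formula on the Lie algebra is Eq.~(4.49) of Loris and Sasaki \cite{LS}. Sufficient conditions on a representation for real zeros of expected characteristic polynomials were given, in the setting of graph coverings, by Hall, Puder and Sawin \cite{HPS}. They work with groups generated by pseudo-reflections, and their closed formula needs all exterior powers to be irreducible. Haar averages over classical groups are treated in \cite{MSS}.

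Section 2 contains the notation, the statement of the classification, and the limit for small times. In Section 3 we treat the cases which lead to frozen processes. Section 4 excludes all pairs outside the list, and Section 5 deals with $Spin(7)$.

\section{Heckman-Opdam theory for $k=1$}

Let $G$ be a simply connected compact simple Lie group with Lie algebra $\fg$. We fix an invariant scalar product on $\fp=i\fg$ and a maximal abelian subspace $\fa\subset\fp$, which we identify with its dual. Let $R\subset\fa$ be the root system, $R_+$ a positive subsystem, and $\rho=\frac12\sum_{\alpha\in R_+}\alpha$. For standard facts on roots and weights see \cite{B}. On a unitary representation $V$ of dimension $n$, the elements of $\fp$ act as Hermitian operators. We denote the weights of $V$, repeated with multiplicity, by $\mu_1,\ldots,\mu_n$. With an orthonormal basis $(\xi_a)$ of $\fp$, the Casimir operator $C=\sum_a\xi_a^2$ acts on the irreducible representation of highest weight $\lambda$ by $c_\lambda=\langle\lambda,\lambda+2\rho\rangle$.

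The non-compact and the compact Heckman-Opdam process with $k=1$ are the diffusions $(X_t)_{t\ge0}$ on the Weyl chamber and $(\widehat X_t)_{t\ge0}$ on the alcove with generators
$$L=\Delta+\sum_{\alpha\in R_+}\coth\Bigl(\frac{\langle\alpha,x\rangle}2\Bigr)\partial_\alpha,\qquad
\widehat L=\Delta+\sum_{\alpha\in R_+}\cot\Bigl(\frac{\langle\alpha,x\rangle}2\Bigr)\partial_\alpha .$$
They are the radial parts of the Brownian motions on $G_\C/G$ and $G$. Starting points $x\in\fa$ are understood modulo the Weyl group or the affine Weyl group. With the Weyl denominator $\delta$ we have $L=\delta^{-1}(\Delta-|\rho|^2)\delta$, so that $X_t$ is a Doob transform of a killed Euclidean Brownian motion, and similarly for $\widehat X_t$. By Weyl's formula, the irreducible characters $\chi_\lambda(x)=\tr e^x$ thus satisfy
$$\E\chi_\lambda(X_t)=e^{c_\lambda t}\chi_\lambda(x),\qquad \E\chi_\lambda(i\widehat X_t)=e^{-c_\lambda t}\chi_\lambda(ix).$$
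For $t\in\C$ and $x\in\fa_\C$ put
$$P_t(y;x):=\sum_{l=0}^n(-1)^l\,y^{n-l}\,\tr_{\Lambda^lV}\bigl(e^xe^{tC}\bigr).$$
The character of $\Lambda^lV$ is the elementary symmetric polynomial $e_l$ in the $e^{\langle\mu_j,x\rangle}$. Therefore
$$\E\prod_{j=1}^n\bigl(y-e^{\langle\mu_j,X_t\rangle}\bigr)=P_t(y;x),\qquad
\E\prod_{j=1}^n\bigl(y-e^{i\langle\mu_j,\widehat X_t\rangle}\bigr)=P_{-t}(y;ix),$$
and the second expression is \eqref{intro} with $B_0=e^{ix}$. With a standard Gaussian vector $\Xi$ in $\fp$, we further define
$$Q(z;x):=\E\,{\det}_V(z-x-\Xi)\qquad(x\in\fa).$$
By scaling and conjugation, $Q$ covers the Brownian motion on $\fp$ for all times and starting points.

We consider the following pairs $(G,V)$ up to automorphisms of $G$. In particular, dual representations and images under triality are included.
\begin{itemize}
\item[(A)] $SU(m)$ on $\C^m$ and $S^2\C^m$ ($m\ge2$) and on $\Lambda^2\C^m$ ($m\ge5$); $Spin(m)$ on $\C^m$ ($m\ge5$); $Spin(10)$ on the half-spin module $\C^{16}$; $E_6$ on $\C^{27}$.
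\item[(BC)] $Sp(m)$ on $\C^{2m}$ ($m\ge2$); $SU(2)$ on $S^3\C^2$; $Sp(3)$ on the primitive part $\C^{14}$ of $\Lambda^3\C^6$; $SU(6)$ on $\Lambda^3\C^6$; $Spin(12)$ on the half-spin module $\C^{32}$; $E_7$ on $\C^{56}$.
\item[(S)] $Spin(7)$ on the spin module $\C^8$.
\end{itemize}

\begin{theorem}\label{main}
For a nontrivial irreducible representation $V$ of $G$, the following statements are equivalent.
\begin{enumerate}
\item[\rm(1)] For each $x\in\fa$ there is $t_0>0$ such that all zeros of $P_{-t}(\,\cdot\,;ix)$ lie on $\mathbb T$ for $0<t<t_0$.
\item[\rm(2)] For each $x\in\fa$ there is $t_0>0$ such that all zeros of $P_t(\,\cdot\,;x)$ are positive for $0<t<t_0$.
\item[\rm(3)] For each $x\in\fa$, all zeros of $Q(\,\cdot\,;x)$ are real.
\item[\rm(4)] $(G,V)$ belongs to {\rm(A)}, {\rm(BC)} or {\rm(S)}.
\end{enumerate}
In the cases {\rm(A)} and {\rm(BC)} one may take $t_0=\infty$. If {\rm(4)} fails, then there is $x\in\fa$ such that for all sufficiently small $t>0$, $P_{-t}(\,\cdot\,;ix)$ has a zero off $\mathbb T$ and $P_t(\,\cdot\,;x)$ has a non-real zero.
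\end{theorem}

The proof will be completed in Section 5. We first describe the zeros for small times. For $S\subset\fa$ let $V_S$ be the sum of the weight spaces with weights in $S$. We write $Y_S$ for the compression of an operator $Y$ to $V_S$ and put
$$q_S(z)=q_S^V(z):=\E\det(z-\Xi_S).$$
By the \emph{level sets} of $x\in\fa_\C$ we mean the nonempty sets of weights of the form $\{\mu: e^{\langle\mu,x\rangle}=\zeta\}$.

\begin{lemma}\label{limit}
Let $S$ be a level set of $x\in\fa_\C$ with value $\zeta$, and $d=\dim V_S$. Then there is $b\ne0$ such that for all $\xi\in\fa$, locally uniformly in $z\in\C$,
$$\lim_{h\to0,\ h\in\C}h^{-d}P_{h^2/2}\bigl(\zeta e^{hz};x+h\xi\bigr)=b\,\E\det(z-\xi_S-\Xi_S).$$
\end{lemma}

\begin{proof}
Consider $\phi(z,Y)=\det(\zeta e^z-e^xe^Y)$ for $Y\in\fp_\C$ near $0$. The operator $\zeta-e^x$ vanishes on $V_S$ and is invertible on $V_S^\perp$. Taking the Schur complement, we get $\phi=b\det(z-Y_S)$ up to terms of degree $>d$ in $(z,Y)$, with $b\neq0$.

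On matrix coefficients, $C$ acts as a left-invariant differential operator. In the coordinates $Y$ it equals the Euclidean Laplacian $\Delta_Y$, up to first-order terms and second-order terms whose coefficients vanish at $0$. For $2j\le d$, we thus have $C^j\phi=b\,\Delta_Y^j\det(z-Y_S)$ up to terms of degree $>d-2j$. Now
$$P_{h^2/2}\bigl(\zeta e^{hz};x+h\xi\bigr)=\sum_{j\ge0}\frac{h^{2j}}{2^jj!}\,(C^j\phi)(hz,h\xi).$$
As $\Lambda V$ has finite dimension, $C^j\phi$ grows at most exponentially in $j$, and the terms with $2j>d$ contribute $O(h^{d+1})$. The claim follows, since $e^{\Delta_Y/2}$ acts on polynomials as the Gaussian average.
\end{proof}

\begin{corollary}\label{small}
Let $x\in\fa$. If $q_S$ has a non-real zero for some level set $S$ of $ix$, then $P_{-t}(\,\cdot\,;ix)$ has a zero off $\mathbb T$ for all small $t>0$. If $q_S$ has only simple real zeros for all level sets $S$ of $ix$, then all zeros of $P_{-t}(\,\cdot\,;ix)$ lie on $\mathbb T$ for small $t>0$. For the level sets of $x$, these assumptions imply that $P_t(\,\cdot\,;x)$ has a non-real zero, respectively only positive zeros, for small $t>0$.
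\end{corollary}

\begin{proof}
Apply Hurwitz' theorem to Lemma \ref{limit} with $\xi=0$ and $h=i\sqrt{2t}$ or $h=\sqrt{2t}$. The polynomial $P_t(\,\cdot\,;x)$ is real. The zeros of $P_{-t}(\,\cdot\,;ix)$ are symmetric under $y\mapsto1/\bar y$, because $\overline{e_l}=e_{n-l}$ on $SU(n)$. In both cases the symmetry reads $z\mapsto\bar z$. Hence the unique zero close to a simple real zero of $q_S$ is real. The level sets together account for all $n$ zeros.
\end{proof}

\section{The frozen cases of types $A$ and $BC$}

We recall two results of \cite{RV}. By Corollary 4.1 there, the solutions of the frozen system of type $A_{n-1}$,
\begin{equation}\label{odeA}
\theta_j'=\sum_{l\ne j}\coth\frac{\theta_j-\theta_l}2\qquad(j=1,\ldots,n),
\end{equation}
satisfy
\begin{equation}\label{solA}
e_l(e^{\theta(\tau)})=e^{l(n-l)\tau}e_l(e^{\theta(0)})\qquad(l=0,\ldots,n).
\end{equation}
For $n=2N$, the frozen system of type $BC_N$ with the parameters $p=q=N+\frac12$ of \cite{RV} is
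\begin{equation}\label{odeB}
\theta_j'=3\coth\theta_j+\sum_{l\ne j}\Bigl(\coth\frac{\theta_j-\theta_l}2+\coth\frac{\theta_j+\theta_l}2\Bigr)\qquad(j=1,\ldots,N).
\end{equation}
For these parameters, $\kappa=1$ gives the multiplicity $(0,1,1)$ of the group $Sp(N)$. The simultaneous eigenfunctions in Lemma 5.1 of \cite{RV} are thus multiples of the fundamental characters $f_l=e_l-e_{l-2}$ in the $n$ variables $e^{\pm\theta_j}$, and that lemma gives
\begin{equation}\label{solB}
f_l(e^{\pm\theta(\tau)})=e^{l(n+2-l)\tau}f_l(e^{\pm\theta(0)})\qquad(l=0,\ldots,N).
\end{equation}
In the compact versions, $\coth$ and $e^\theta$ become $\cot$ and $e^{i\theta}$, and the exponents in \eqref{solA} and \eqref{solB} change sign. Solutions which start in the interior of the chamber or alcove exist for all $\tau\ge0$. Indeed, they are locally bounded by these formulas, and they follow the gradient of the logarithm of a weight function which vanishes on the boundary. For starting points on the boundary we define the configurations by continuity, which is possible by \eqref{solA} and \eqref{solB}.

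For the pairs in (A), $\Lambda^2V$ is irreducible. In the order of the list, it is the Schur module of shape $(1,1)$, $(3,1)$, $(2,1,1)$, the adjoint module, and a module of dimension $120$, $351$. For the pairs in (BC), it is the sum of a trivial and a nontrivial irreducible module, where the latter has dimension $2m^2-m-1$, $5$, $90$, $189$, $495$, $1539$. These decompositions are classical; see \cite{KW}. They lead to the following formulas.

\begin{theorem}\label{frozen}
Let $V$ have highest weight $\lambda$, and let $x\in\fa$, $t\ge0$.
\begin{enumerate}
\item[\rm(1)] For $(G,V)$ in {\rm(A)}, let $\theta$ solve \eqref{odeA} with the initial configuration $\{\langle\mu_j,x\rangle\}$. Then
$$P_t(y;x)=\prod_{j=1}^n\bigl(y-e^{\theta_j(\tau)}\bigr),\qquad\tau=\frac{c_\lambda t}{n-1}.$$
\item[\rm(2)] For $(G,V)$ in {\rm(BC)}, let $\theta$ solve \eqref{odeB} with $\{\pm\theta_j(0)\}=\{\langle\mu_j,x\rangle\}$. Then
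$$P_t(y;x)=\prod_{j=1}^N\bigl(y-e^{\theta_j(\tau)}\bigr)\bigl(y-e^{-\theta_j(\tau)}\bigr),\qquad\tau=\frac{c_\lambda t}{n+1}.$$
\end{enumerate}
The corresponding formulas with the compact systems hold for $P_{-t}(y;ix)$.
\end{theorem}

\begin{proof}
Let $\Omega=\sum_a\xi_a\otimes\xi_a$. On $V^{\otimes l}$ we have $C=lc_\lambda+2\sum_{i<j}\Omega_{ij}$. The action of $C$ on all $\Lambda^lV$ is therefore determined by $c_\lambda$ and $\Omega|_{\Lambda^2V}$. Moreover,
$$\tr_{\Lambda^2V}\Omega=\tfrac12\sum_a\bigl((\tr\xi_a)^2-\tr\xi_a^2\bigr)=-\tfrac12nc_\lambda .$$
In case (1), Schur's lemma gives $\Omega=-c_\lambda/(n-1)$ on $\Lambda^2V$. Hence $C=c_\lambda l(n-l)/(n-1)$ on $\Lambda^lV$, and \eqref{solA} yields the claim.

In case (2), $G$ preserves a symplectic form and maps into $Sp(N)$. Normalize the Casimir operator of $Sp(N)$ such that it equals $c_\lambda$ on $V$. The operators $\Omega$ of both groups on $\Lambda^2V$ commute with $G$, are equal to $-c_\lambda$ on the invariant line, and have the same trace. As the complement of this line is irreducible, they agree. Thus the two Casimir operators agree on all $\Lambda^lV$. Under $Sp(N)$, these spaces are sums of the modules with characters $f_0,\ldots,f_N$, and the Casimir eigenvalue for $f_l$ is $c_\lambda l(n+2-l)/(n+1)$. We conclude with \eqref{solB}. The compact case follows in the same way.
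\end{proof}

\begin{corollary}\label{suff}
The pairs in {\rm(A)} and {\rm(BC)} satisfy the statements {\rm(1)--(3)} of Theorem \ref{main}, with $t_0=\infty$.
\end{corollary}

\begin{proof}
It remains to check (3). By Lemma \ref{limit} with $x=0$ and $h>0$, the polynomial $Q(\,\cdot\,;\xi)$ is a limit of functions whose zeros in $|\mathrm{Im}\,z|<\pi/h$ are real.
\end{proof}

\begin{example}
Let the roots have length $\sqrt2$. For $E_6$ we have $c_\lambda=52/3$, and the Brownian motion with start in the identity satisfies
$$\E\,{\det}_{\C^{27}}(y-B_t)=\sum_{l=0}^{27}(-1)^l\binom{27}{l}e^{-2l(27-l)t/3}\,y^{27-l}.$$
For $E_7$ we have $c_\lambda=57/2$, and the zeros are given by the compact frozen system of type $BC_{28}$ at time $t/2$.
\end{example}

\begin{remark}
For $SU(n)$ on $\C^n$ and $t\to\infty$, Theorem \ref{frozen} gives the Haar average $y^n+(-1)^n$. The arXiv version of \cite{RV} states $y^n$ in Corollary 3.14. This comes from the exponent in Corollary 3.7 there, in which $N+l$ should be $N-l$. The formulas \eqref{solA} and \eqref{solB} are not affected.
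\end{remark}

\section{The excluded cases}

We call a representation \emph{admissible} if $q_F$ has only real zeros for every affine subspace $F\subset\fa$. This does not depend on the scaling of the scalar product, nor on trivial summands, which only contribute powers of $z$.

\begin{lemma}\label{nec}
If $V$ is not admissible, then {\rm(1)--(3)} of Theorem \ref{main} fail, and there is $x\in\fa$ as in the last assertion of that theorem.
\end{lemma}

\begin{proof}
Let $q_F$ have a non-real zero. Take a small generic vector $x$ orthogonal to the direction of $F$. Then the weights in $F$ are exactly those for which $\langle\mu,x\rangle$ takes a certain value $\gamma$, and they form a level set of $x$ and of $ix$. Thus Corollary \ref{small} applies. Moreover, with $d=\dim V_F$, the polynomials $s^{d-n}Q(z+s\gamma;sx)$ tend to a nonzero multiple of $q_F(z)$ for $s\to\infty$. So (3) fails as well.
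\end{proof}

We need the heat operators $T_s=\exp(s\partial_z^2/2)$ on polynomials. For $s\ge0$, $T_s$ averages over a Gaussian shift with variance $s$. Its inverse $T_{-s}$ preserves polynomials with only real zeros, since it is a limit of products of operators $1\pm a\partial_z$ with $a\in\mathbb R$.

Let $\fa'\subset\fa$ be spanned by roots. We call $R'=R\cap\fa'$ a parabolic subsystem, and denote the associated semisimple subalgebra by $\fg'$. For $\nu\perp\fa'$, the slice $U=V_{\nu+\fa'}$ is a $\fg'$-module. Root vectors for $R\setminus R'$ have compression $0$ to $U$, and each $\xi\in\fa$ with $\xi\perp\fa'$ acts on $U$ as the scalar $\langle\nu,\xi\rangle$. The corresponding components of $\Xi$ are independent, and so
\begin{equation}\label{slice}
q^V_{\nu+S}=T_{|\nu|^2}\,q^U_S\qquad(S\subset\fa').
\end{equation}

\begin{lemma}\label{hered}
Let $V$ be irreducible and admissible. Then its nonzero weights have multiplicity one. If $R'$ is an irreducible parabolic subsystem, then all irreducible $\fg'$-constituents of $V$ are admissible.
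\end{lemma}

\begin{proof}
For a weight $\mu\neq0$ of multiplicity $d\ge2$ in any representation,
$$q_{\{\mu\}}=T_{|\mu|^2}z^d=z^d+\tbinom d2|\mu|^2z^{d-2}+\cdots.$$
The squares of its zeros have a negative sum, which proves the first claim.

By \eqref{slice}, each slice $U$ is admissible. Its weights are congruent modulo $\mathbb ZR\cap\fa'=\mathbb ZR'$. Two nontrivial irreducible $\fg'$-modules with congruent weights share a nonzero weight, namely the minuscule weight of their class, or a short root if the class is trivial. Hence $U$ has at most one nontrivial irreducible summand, and this summand is admissible.
\end{proof}

From now on we write $u=z^2$. We use that a variable with distribution $\chi^2_D$ has the moments $D,\ D(D+2),\ldots$, and that a real polynomial $p$ with only real zeros satisfies Laguerre's inequality
\begin{equation}\label{lag}
(p')^2\ge p\,p''\quad\text{on }\mathbb R .
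\end{equation}

\begin{lemma}\label{rank1}
The representation $S^m\C^2$ of $SU(2)$ is not admissible for $m\ge4$.
\end{lemma}

\begin{proof}
Let the roots have length $2$. Then $\Xi$ has the eigenvalues $mr,(m-2)r,\ldots,-mr$ with $r^2\sim\chi_3^2$. Up to a power of $z$, $q_\fa$ equals $p(u)=\E\prod_w(u-w^2r^2)$, where $w$ runs through the $M\le(m+1)/2$ positive numbers $m,m-2,\ldots$. We have
$$A:=\sum_ww^2=\frac{m(m+1)(m+2)}6,\qquad A':=\sum_ww^4=\frac{3m^2+6m-4}5A<\frac{18A^2}{5(m+1)}.$$
The zeros of $p$ have sum $3A$, and their squares have sum $15A'-6A^2$. If they are real, then $15A'-6A^2\ge9A^2/M$. This gives $54/(m+1)-6>18/(m+1)$, that is, $m\le4$. For $m=4$, $p(u)=u^2-60u+960$ has no real zero.
\end{proof}

\begin{lemma}\label{rank2}
In rank two, a nontrivial admissible irreducible representation is one of $\C^3$, $S^2\C^3$ and their duals for $A_2$, or one of $\C^4$, $\C^5$ for $B_2$.
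\end{lemma}

\begin{proof}
By the preceding lemmas, the highest weight satisfies $\langle\lambda,\alpha^\vee\rangle\le3$ for all roots $\alpha$. Apart from the stated representations, this leaves the dimensions $8,10,15$ for $A_2$ (with $\lambda=\omega_1+\omega_2$, $3\omega_1$, $2\omega_1+\omega_2$ up to duality), $10,16,20$ for $B_2$, and $7,14$ for $G_2$.

In the dimensions $15$, $16$ and $20$, the minuscule weight has multiplicity two.

For $(A_2,10)$ and $(G_2,14)$ there is a root $\alpha$ with $\langle\lambda,\alpha^\vee\rangle=3$ and $|\lambda|^2=3|\alpha|^2$. Let $|\alpha|=2$. The slice for $\lambda+\mathbb R\alpha$ is $S^3\C^2$ with $|\nu|^2=3$. By \eqref{slice} its polynomial is
$$T_3(z^4-30z^2+135)=z^4-12z^2+72,$$
which has no real zero.

In the last three cases we compute $q_\fa$. The radial part of $\Xi$ has a density proportional to $e^{-|x|^2/2}\prod_{\alpha\in R_+}\langle\alpha,x\rangle^2$. In polar coordinates, $r^2\sim\chi^2_{\dim G}$, and the angle $\varphi$ from a wall is independent of $r$ with density proportional to $\sin^2(|R_+|\varphi)$. For $(A_2,8)$ and $(G_2,7)$ the nonzero weights form a regular hexagon. If they have length $\sqrt2$, their contribution to the determinant is
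$$u^3-3r^2u^2+\tfrac94r^4u-\tfrac12r^6\sin^23\varphi,$$
where $\E\sin^23\varphi$ equals $3/4$ and $1/2$ respectively. For $(B_2,10)$ with short roots of length $1$ and $w=\sin^22\varphi$, the contribution is
$$\bigl(u^2-r^2u+\tfrac14r^4w\bigr)\bigl(u^2-2r^2u+r^4(1-w)\bigr),$$
where $\E w=1/2$ and $\E w(1-w)=3/16$. The expectations $p(u)$ are listed below. Each of them violates \eqref{lag} at the point $u_0$.
$$\begin{array}{l|l|c|l}
&p(u)&u_0&(p,p',p'')(u_0)\\\hline
(A_2,8)&u^3-24u^2+180u-360&10&(40,0,12)\\
(G_2,7)&u^3-42u^2+504u-1008&19&(265,-9,30)\\
(B_2,10)&u^4-30u^3+315u^2-1260u+1260&10&(160,40,30)
\end{array}$$
This excludes the three cases.
\end{proof}

For $B_2$ on $\C^4$ with the weights $(\pm1,\pm1)$, the second factor above has expectation $z^4-20z^2+60$. We note that
\begin{equation}\label{square}
T_s(z^4-20z^2+60)=z^4-(20-6s)z^2+60-20s+3s^2.
\end{equation}
We also need the identity
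\begin{equation}\label{cube}
\prod_{\pm,\pm,\pm}(z\pm x_1\pm x_2\pm x_3)=\Phi(u;\sigma):=\bigl((u-\sigma_1)^2-4\sigma_2\bigr)^2-64\sigma_3u,
\end{equation}
where $\sigma_j=e_j(x_1^2,x_2^2,x_3^2)$. The standard unit vectors are denoted by $\eps_i$.

\begin{lemma}\label{two}
The spin representation of $Spin(9)$ and the representations $\Lambda^3\C^7$, $\Lambda^4\C^7$ of $SU(7)$ are not admissible.
\end{lemma}

\begin{proof}
For $Spin(9)$, scale the weights to $\{\pm1\}^4$ and take the slice $(\pm1,\pm1,1,1)$. By \eqref{slice} and \eqref{square}, its polynomial is $z^4-8z^2+32$, which has no real zero.

For $SU(7)$ it suffices by duality to consider $\Lambda^3\C^7$. Let the roots have length $2$, so that the weights have squared length $24/7$. The eight weights $\eps_i+\eps_j+\eps_l$ with $i\in\{1,2\}$, $j\in\{3,4\}$, $l\in\{5,6\}$ form a slice $U=\C^2\otimes\C^2\otimes\C^2$ for a subsystem $A_1\times A_1\times A_1$, with $|\nu|^2=3/7$. The polynomial $q^U_{\fa'}$ is the expectation of \eqref{cube} for independent $x_i^2\sim\chi_3^2$. Here $\sigma_1\sim\chi^2_9$ is independent of the ratios $x_i^2/\sigma_1$, and $\E\sigma_2=\E\sigma_3=27$, $\E\sigma_2^2=1485$. This gives
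$$q^U_{\fa'}=z^8-36z^6+378z^4-1260z^2+945 .$$
With $z^2=12v/7$, the polynomial $T_{3/7}\,q^U_{\fa'}$ is a constant multiple of
$$p(v)=6v^4-84v^3+378v^2-658v+399 .$$
As $(p,p',p'')(3/2)=(75/8,-10,162)$, it violates \eqref{lag}.
\end{proof}

These obstructions suffice in every rank:

\begin{theorem}\label{class}
Every nontrivial admissible irreducible representation belongs to {\rm(A)}, {\rm(BC)} or {\rm(S)}.
\end{theorem}

\begin{proof}
By Lemmas \ref{rank1} and \ref{rank2} we may assume that the rank is $r\ge3$. Then every subsystem $R'$ of type $A_2$ is parabolic. By Lemmas \ref{hered} and \ref{rank2}, each weight $\mu$ of $V$ has the following property for all such $R'$:
\begin{equation}\label{star}
\mu\text{ is orthogonal to a root of }R',\text{ and }|\langle\mu,\alpha^\vee\rangle|\le2\text{ for }\alpha\in R'.
\end{equation}
Let $\lambda$ be the highest weight. We use that $\lambda-\alpha$ is a weight whenever $\alpha\in R$ and $\langle\lambda,\alpha\rangle>0$.

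\emph{Type $A_r$.} By \eqref{star}, no weight has three distinct coordinates, and $\lambda=a\omega_j$ with $a\le2$. By duality let $j\le(r+1)/2$. If $a=2$ and $j\ge2$, then $(2,\ldots,2,1,1,0,\ldots,0)$ is a weight, which is impossible. If $a=1$, $j\ge3$ and $r\ge6$, then the restriction to $SU(7)$ contains $\Lambda^3\C^7$, contrary to Lemmas \ref{hered} and \ref{two}. There remain $\omega_1$, $2\omega_1$, $\omega_2$, and $\omega_3$ for $r=5$. These are in the list, where $\Lambda^2\C^4$ appears as the vector representation of $Spin(6)$.

\emph{Types $B_r$, $C_r$, and $D_r$ with $r\ge4$.} By \eqref{star}, three coordinates of a weight are never distinct, even after arbitrary sign changes. If $a,b>0$ and $c\ge0$ are the moduli of three coordinates, then the triple $(a,b,-c)$ shows that $a=b$, and $(a,-a,c)$ shows that $c=a$. Thus a weight has at most one nonzero coordinate, or all its coordinates have the same modulus.

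If $\lambda=a\eps_1$, then the weight $\lambda-\eps_1+\eps_2$ forces $a=1$. Otherwise $\lambda=(a,\ldots,a,\pm a)$, and the weight $\lambda-\eps_1-\eps_2$ forces $a=1/2$, or $a=1$ and $r=3$. In the latter case, $C_3$ gives the module $\C^{14}$ in (BC), while $B_3$ is excluded by the weight $(1,1,0)$. For $a=1/2$ we get the spin and half-spin modules. For $B_r$ with $r\ge4$, the restriction to $B_4$ contains its spin module. For $D_r$ with $r\ge7$, the restriction to $A_6$ contains $\Lambda^3\C^7$ or $\Lambda^4\C^7$. By Lemma \ref{two}, only $B_3$, $D_4$, $D_5$, $D_6$ remain, and these are in the list.

\emph{Types $E_6$, $E_7$, $E_8$.} Each root lies in a parabolic subsystem of type $D_4$. By the case just treated, all nontrivial constituents for this subsystem are minuscule. Hence $|\langle\mu,\alpha^\vee\rangle|\le1$ for all weights and roots, and $V$ is minuscule. This leaves $\C^{27}$, its dual, and $\C^{56}$.

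\emph{Type $F_4$.} The short roots are weights of $V$. Each of them lies in a subsystem of type $A_2$, contrary to \eqref{star}.
\end{proof}

\section{The spin case of type $B_3$}

We finally consider the pair (S), with the weights scaled to $\{\pm1\}^3\subset\mathbb R^3$. The characteristic polynomial of $x\in\fa$ is then given by \eqref{cube}. We show that its Gaussian average has the same form after a shift of $u$, with three new real parameters in place of $x_1,x_2,x_3$.

\begin{theorem}\label{spin}
For the spin representation of $Spin(7)$ and each $x\in\fa$, the polynomial $Q(\,\cdot\,;x)$ has eight distinct real zeros.
\end{theorem}

\begin{proof}
Put $a_i=x_i^2$, where $a_1\ge a_2\ge a_3$ without loss of generality. We have $Q=e^D\Phi$, where $D=\frac12\pi^{-1}\Delta\pi$ with $\pi=x_1x_2x_3\prod_{i<j}(a_i-a_j)$ is the radial part of half the Laplacian on $\fp$. The Schur polynomials in $a_1,a_2,a_3$ satisfy $\pi s_\lambda=\det(x_j^{2m_i+1})$ with $m_i=\lambda_i+3-i$. Therefore
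$$Ds_\lambda=\sum_im_i(2m_i+1)\,s_{\lambda-\eps_i},$$
where indices which are not partitions are omitted. Write $\Phi=u^4-\phi_1u^3+\phi_2u^2-\phi_3u+\phi_4$. Repeated application of $D$ gives
\begin{align*}
\phi_1&=4s_1\mapsto84,\\
\phi_2&=6s_2-2s_{11}\mapsto196s_1\mapsto4116,\\
\phi_3&=4s_3-8s_{21}+52s_{111}\mapsto140s_2-132s_{11}\mapsto3720s_1\mapsto78120,\\
\phi_4&=s_4-5s_{31}+10s_{22}+3s_{211}\mapsto28s_3-56s_{21}+108s_{111}\\
&\qquad\mapsto980s_2-1692s_{11}\mapsto18360s_1\mapsto385560.
\end{align*}
Hence
\begin{align*}
Q=\Phi&-84u^3+(196\sigma_1+2058)u^2-(140\sigma_1^2-272\sigma_2+1860\sigma_1+13020)u\\
&+28\sigma_1^3-112\sigma_1\sigma_2+192\sigma_3+490\sigma_1^2-1336\sigma_2+3060\sigma_1+16065 .
\end{align*}
We introduce
$$v=u-\sigma_1-21,\qquad\tilde\sigma_2=\sigma_2+7\sigma_1+\tfrac{147}2,\qquad\tilde\sigma_3=\sigma_3+\sigma_2+\tfrac32\sigma_1+\tfrac{21}2>0,$$
and obtain
\begin{align*}
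Q=v^4-8\tilde\sigma_2v^2-64\tilde\sigma_3v&+16\sigma_2^2-64\sigma_1\sigma_3+160\sigma_1\sigma_2+688\sigma_1^2\\
&-1152\sigma_3+848\sigma_2+12720\sigma_1+66780 .
\end{align*}
With
$$\eta=\bigl(\tfrac{11}2\sigma_2+21\sigma_1+\tfrac{945}8\bigr)/\tilde\sigma_3>0,\qquad\tilde\sigma_1=\sigma_1+18+\eta,$$
this becomes
\begin{equation}\label{again}
Q=(v^2-4\tilde\sigma_2)^2-64\tilde\sigma_3(v+\tilde\sigma_1)=\Phi(u+\eta-3;\tilde\sigma).
\end{equation}

We claim that the cubic $K(a)=a^3-\tilde\sigma_1a^2+\tilde\sigma_2a-\tilde\sigma_3$ has three distinct positive zeros. With $b_i=a_i+1$ and $b=b_1+b_2+b_3\ge3$, we have
$$K(a)=\prod_{i=1}^3(a-b_i)+\bigl(5a-\tfrac12\bigr)(b-3a)+54a-8-\eta a^2 .$$
Clearly $K(0)<0$. The inequalities $a_3\sigma_2\le3\sigma_3$, $a_3\sigma_1\le\sigma_2$ and $3a_3\le\sigma_1$ give
$$\eta b_3\tilde\sigma_3\le\tfrac{33}2\sigma_3+\tfrac{53}2\sigma_2+\tfrac{483}8\sigma_1+\tfrac{945}8\le41\tilde\sigma_3 .$$
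Thus $K(b_3)\ge13b_3-8>0$. Now let $a_*=\max(b_1,b/3+5)$, so that $a_*\ge6$ and $a_*>b_3$. The product $\prod_i(a_*-b_i)$ either vanishes, or has nonnegative factors with mean $5$. In both cases it is at most $125$. Since $b-3a_*\le-15$, we get
$$K(a_*)\le125-15\bigl(5a_*-\tfrac12\bigr)+54a_*-8=\tfrac{249}2-21a_*<0 .$$
As $K(a)\to\infty$ for $a\to\infty$, the claim follows.

Write the zeros of $K$ as $\tilde x_i^2$ with $\tilde x_1>\tilde x_2>\tilde x_3>0$. By \eqref{again} and \eqref{cube}, the zeros of $Q$ in the variable $u$ are the four distinct real numbers
$$3-\eta+(\tilde x_1\pm\tilde x_2\pm\tilde x_3)^2 .$$
For $u\le0$, $Q$ is the expectation of an almost surely positive random variable. The four zeros are therefore positive, which proves the theorem.
\end{proof}

\begin{corollary}\label{spingroup}
The pair {\rm(S)} satisfies {\rm(1)} and {\rm(2)} of Theorem \ref{main}.
\end{corollary}

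\begin{proof}
By Corollary \ref{small} it suffices to show that $q_S$ has simple real zeros for each level set $S$. Such a set is the intersection of the cube $\{\pm1\}^3$ with a coset of a subgroup of $(2\mathbb Z)^3$. Three vertices of the cube form a right or an equilateral triangle. If $S$ contains a right triangle, then it contains the corresponding face or diagonal rectangle, and with any further vertex it is the whole cube. Otherwise, $S$ is an edge, an antipodal pair, or a subset of a regular tetrahedron.

The whole cube is covered by Theorem \ref{spin} with $x=0$. By \eqref{slice} and \eqref{square}, a face gives $z^4-14z^2+43$, and an edge gives $T_2(z^2-3)=z^2-1$. For an antipodal pair, $\Xi_S$ is diagonal and $q_S=z^2-3$. A diagonal rectangle gives
$$\E\prod_{\pm,\pm}(z\pm\sqrt2\,r_1\pm r_2)=z^4-18z^2+39,$$
with independent $r_i^2\sim\chi^2_3$. A regular tetrahedron carries the defining module of the subalgebra $\mathfrak{su}(4)$ of the long roots, and the short root vectors have compression $0$. After adding an independent standard Gaussian scalar, the compression of $\Xi$ is thus a GUE matrix with variance $4$. For each subset $S$ of the tetrahedron we get $T_1q_S=T_{-4}z^{|S|}$, so that $q_S=T_{-5}z^{|S|}$ is a rescaled Hermite polynomial. All these polynomials have simple real zeros.
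\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If (4) holds, then (1)--(3) follow from Corollary \ref{suff}, Theorem \ref{spin} and Corollary \ref{spingroup}. If (4) fails, then $V$ is not admissible by Theorem \ref{class}, and Lemma \ref{nec} applies.
\end{proof}

The formulas of \cite{RV} have two features: the coefficients of the characteristic polynomial span an invariant space of the generator, which yields the martingales, and the zeros of the expectation are particle positions for all times. We can now say exactly when both features are present.

\begin{corollary}
Let $V$ be a nontrivial irreducible representation of $G$. Then $(G,V)$ belongs to {\rm(A)} or {\rm(BC)} if and only if the characters of the $\Lambda^lV$ span an $L$-invariant space and the zeros of \eqref{intro} lie on $\mathbb T$ for all times and starting points.
\end{corollary}

\begin{proof}
By Theorem \ref{main} and the proof of Theorem \ref{frozen}, we only have to show that the span is not invariant for (S). Label the irreducible characters by their dimensions. Then $e_{8-l}=e_l$, the characters $e_1,e_3$ are odd under the center, and
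$$e_2=\chi_7+\chi_{21},\qquad e_4=1+\chi_7+\chi_{27}+\chi_{35}.$$
As $\chi_7$ and $\chi_{21}$ have different eigenvalues, invariance would force $\chi_7$ to be a linear combination of $1,e_2,e_4$. This is not the case.
\end{proof}

\begin{remark}
Invariance alone does not keep the zeros on $\mathbb T$. For $G_2$ on $\C^7$ we have $e_1=\chi_7$, $e_2=\chi_7+\chi_{14}$ and $e_3=1+\chi_7+\chi_{27}$, so the span is invariant. Nevertheless, by the table in Lemma \ref{rank2} and Corollary \ref{small}, zeros leave $\mathbb T$ immediately if the Brownian motion starts in the identity.

For the pair (S) we expect that (1) and (2) of Theorem \ref{main} also hold with $t_0=\infty$, but we have not proved this.
\end{remark}

\end{document}
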